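# Contextual Bandits with Bounded Memory: The Optimal Trade-off between Space and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of contextual bandits with bounded memory. With $N$ policies, $K$ actions, $T$ rounds and $M\ge\mathrm{polylog}(NT)$ bits, it equals $\min\{T,\sqrt{dT}\}$, where $d=\min\{N,\,K+KN/M\}$. The known penalties for bandit feedback and for limited memory therefore multiply, until their product reaches $N$. The lower bound holds for i.i.d. data. The algorithm works against any oblivious adversary. It also attains the optimal regret $\widetilde O(\sqrt{dST})$ against policy sequences with $S$ segments, without knowing $S$. Its main tool is the randomized multi-scale replay schedule of Chen et al. (2019), which we use to rediscover policies that the learner could not afford to remember.

## 1 Introduction

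A contextual bandit learner can compete with $N$ policies at a cost of only $O(\sqrt{KT\ln N})$, because one observed reward is informative about every policy that recommended the chosen action (Auer et al., 2002). Standard algorithms exploit this by storing a number for each policy, or by storing all past data. How much of the benefit survives when the learner can keep only $M$ bits?

With full information the answer is known: the optimal regret is $\widetilde\Theta(\sqrt{NT/M})$ for $M\le N$ (Srinivas et al., 2022; Peng and Rubinstein, 2023). With bandit feedback, work on worst-case rewards has concentrated on the problem without contexts. Those algorithms must treat each policy as a separate arm, so their guarantees cannot improve on $\sqrt{NT}$. The available lower bounds are $\sqrt{KT}$ and $\sqrt{NT/M}$. For $K=M=\sqrt N$, this leaves open the whole range from $N^{1/4}\sqrt T$ to $\sqrt{NT}$. We close the gap.

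**Main Result.** *Let $d=\min\{N,K+KN/M\}$ and $M\ge \mathrm{polylog}(NT)$. The minimax regret of $M$-bit learners against policy sequences with $S$ segments is $\widetilde\Theta(\min\{T,\sqrt{dST}\})$. One algorithm attains it for all $S$ simultaneously.*

The case $S=1$ already has two consequences, up to logarithmic factors. With at most $K$ bits, sharing observations between policies gives no worst-case benefit. And when $K\ll N$, regret $\sqrt{KT}$ requires memory linear in $N$, whereas the earlier bounds required only $N/K$ bits.

Our starting point is the replay technique of Chen et al. (2019), which builds on Auer et al. (2018). In a stretch of $H$ rounds, their algorithm starts a phase of length $\ell$ at a rate proportional to $1/\sqrt{H\ell}$. During the phase it acts like a version of itself that had seen less data, in order to detect changes in the environment. A learner with little memory has a similar difficulty, since a forgotten policy may be doing well at an unknown time and on an unknown scale. We use the same schedule to look for such policies, with two further ingredients.

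1. **Phases that compete for memory.** A phase that beats a reference learner is promoted to the next scale. Other phases can evict it only by realizing a gain of the same scale. This recovers a $1/\mathrm{polylog}$ fraction of the reference's regret.
2. **Layers that replay one another.** We stack polylogarithmically many such learners. Each uses as its reference the decisions of the previous one, which is trained on slightly fewer rounds. This turns the fractional guarantee into the optimal rate.

The lower bound needs a separate idea. A message of $M$ bits can describe one round very usefully, by listing policies that agreed with the chosen action. We show that it is not much more useful for describing $K$ rounds together. This is the source of the extra factor $K$.

Sections 2 and 3 cover earlier work and the model. Section 4 gives the algorithm, Section 5 analyzes it, and Section 6 proves the lower bound.

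## 2 Related Work

**Experts with bounded memory.** Srinivas et al. (2022) proved the full-information lower bound. Peng and Zhang (2023) obtained sublinear space for oblivious adversaries, and Peng and Rubinstein (2023) obtained the optimal trade-off. From the last paper we borrow a pool whose members are secretly active or passive, and an analysis that walks across time scales. They handle general $M$ by running one learner per group of experts in parallel, which relies on full feedback.

**Bandits with bounded memory.** Xu and Zhao (2021) study static and switching regret with sublinear memory. Braverman et al. (2026) obtain regret $\widetilde O(KT^{2/3})$ with polylogarithmic memory. Brukhim et al. (2026) and Xing et al. (2026, Appendix D) also study that regime. These works have no contexts. We claim no priority for static regret in that special case. Our contribution is the trade-off in $N$, $K$ and $M$, together with its switching version.

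**Limited advice.** Kale (2014) obtains a rate of the same form when the learner may *read* only $M$ policies per round and has unlimited memory. His algorithm stores $N$ weights. His lower bound does not apply to a learner that reads every policy, as ours may.

**Unknown number of switches.** Zhang (2026) obtains $\widetilde O(\sqrt{KST})$ for all $S$ in oblivious multi-armed bandits, storing statistics for every arm. That algorithm also runs local challengers against a main learner and doubles a rate once their gains pay for it. Our epochs follow the same principle.

**Other tools.** Each phase runs EXP4-IX (Neu, 2015). The layers are a form of online boosting (Beygelzimer et al., 2015; Brukhim et al., 2020). The lower bound follows the hidden-coordinate method of Shamir (2014) and Braverman et al. (2016). Its last step is a weak form of the Hellinger subadditivity of Jayram (2009).

## 3 Preliminaries

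The learner knows $T$ and a class $\Pi$ of $N$ policies $\pi:\mathcal X\to[K]$, where $2\le K\le N$. An adversary fixes $(x_t,r_t)\in\mathcal X\times[0,1]^K$ for all $t\in[T]$ in advance. In round $t$ the learner sees $x_t$, chooses $a_t$, and observes $r_t(a_t)$.

**Definition.** An *$M$-bit learner* carries only a state in $\{0,1\}^M$ from one round to the next. Within a round it knows $t$, and may evaluate policies, compute and randomize freely.

For $S\in[T]$, let
$$\mathrm{Reg}_S=\max_{\pi_1,\dots,\pi_T}\ \mathbb E\sum_{t=1}^T\big(r_t(\pi_t(x_t))-r_t(a_t)\big),$$
where the maximum is over sequences in $\Pi$ with at most $S$ constant segments.

**Conventions.** We write $r_t(\pi)$ for $r_t(\pi(x_t))$. *Time $t$* is the moment between rounds $t$ and $t+1$. The notation $\widetilde O$ hides fixed powers of $\ln(NT)$.

For the upper bound we assume binary rewards. This loses nothing: the learner can round each observation randomly, which is equivalent to rounding all rewards in advance and preserves expected regret against each fixed sequence.

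## 4 Algorithm

Fix $g\in[N]$ and split $\Pi$ into $n=\lceil N/g\rceil$ groups of at most $g$ policies. Set
$$\Lambda=\lceil\log_2T\rceil+1,\qquad \lambda=\lceil\ln(6N\Lambda T^2)\rceil,\qquad m=2\Lambda^2\lambda,\qquad \kappa=\frac1{7040m}.$$
For *levels* $k=0,\dots,\Lambda-1$, set
$$A=\min\{K,g+1\},\qquad s_k=2^k\lceil16\lambda\sqrt A\rceil,\qquad \eta_k=2^{-k}/\sqrt A .$$

The subroutine Improver receives a *reference action* $b_t$ in each round and tries to do better than it. It keeps a pool of *trials*. Each trial has a group, a level, a target level, and a mark that is either active or passive. Its *experts* are the policies in its group, together with one expert that always recommends $b_t$.

> **Algorithm 1: Improver($H$)**, for at most $H\le T$ rounds
>
> Epoch $i=0,1,\dots$ uses $\nu_i=2^is_0\sqrt{2n/H}$ and $G_i=4\Lambda\nu_iH$. It begins with an empty *bank*, $m$ empty active slots and $m$ empty passive slots. Each round has three steps.
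>
> **Step 1. Start trials.** Create a Poisson number of trials with mean $\sum_k\nu_i/s_k$, and handle them one at a time. Each independently draws a level $k$ with probability proportional to $1/s_k$, a uniform group, a uniform target in $\{k,\dots,\Lambda-1\}$, and a uniform mark. It takes the first free slot of its mark and calls Enter($k$). If there is no such slot, it is *dropped*.
>
> **Step 2. Propose an action.** Select one of the $2m$ slots uniformly. If it is empty, propose $b_t$. Otherwise its trial, at level $k$ say, flips a fair coin.
> - *Control:* propose $b_t$.
> - *Lead:* propose $a\sim p$, where $p(a)\propto\sum_{e\text{ recommends }a}\exp(-\eta_kL(e))$.
>
> **Step 3. Update and test.**
> - After a control, subtract $r_t(b_t)$ from the trial's score $W$.
> - After a lead, add $r_t(a)$ to $W$. For each expert $e$ recommending $a$, increase $L(e)$ by $\frac{1-r_t(a)}{p(a)+\eta_k}$, rounded down to a multiple of $\eta_k$.
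> - If now $W=s_k$, the trial calls Enter($k+1$).
> - Remove each trial that, at its level $k$, has $W=-s_k$ or has spent $4^k$ rounds in its current phase.
> - If the bank holds at least $G_i$ and $\nu_i<1$, begin the next epoch.
>
> **Enter($k$).** If $k$ is not the trial's target, it starts a *phase* at level $k$ with $W=0$ and $L\equiv0$. Otherwise it *retires*: it leaves the pool and adds $s_k$ to the bank. If a retiring trial is active, all trials at level $k$ are evicted.

In epoch $0$, trials with phase length $\ell=4^k$ start at rate $\sqrt{2n/(H\ell)}$, which is the replay schedule described earlier. A phase risks $s_k$ in order to reach $s_{k+1}$. Passive trials never affect active ones within an epoch, so we can ask what would have happened had a particular passive trial been started.

> **Algorithm 2: Layered replay**
>
> Let $J$ be the largest integer with $\sum_{j=0}^J(1+\kappa)^j\le T$. Let $f_j\propto(1+\kappa)^j$ be a distribution on $\{0,\dots,J\}$. Layer $j\ge1$ runs Improver($H_j$) with $H_j=\lceil f_jT\rceil$, and restarts it after every $H_j$ rounds that it owns. In round $t$:
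> 1. Set $b_t^0=1$. For $j=1,\dots,J$, run Steps 1 and 2 on a temporary copy of layer $j$, with reference $b_t^{j-1}$. Call its proposal $b_t^j$.
> 2. Independently draw the owner $j_t\sim f$ and play $b_t^{j_t}$.
> 3. If $j_t\ge1$, layer $j_t$ keeps its copy and performs Step 3. Discard all other copies.

**Memory.** We have $m=O(\lambda^3)$ and $J=O(\lambda/\kappa)=O(\lambda^4)$. A trial stores $O(g)$ integers of $O(\lambda)$ bits each, since $L(e)/\eta_k$ is an integer of size at most $A16^k$. The bank needs to be stored only when $\nu_i<1$, and is then below $G_i$ between rounds. The total is $O(g\lambda^8)$ bits. Each round evaluates at most $Jg$ policies.

## 5 Main Theorems and Proof Outline

Recall that $d=\min\{N,K+KN/M\}$. Below, $C$ and $c$ are positive absolute constants.

**Theorem 1 (Upper bound).** *If $M\ge C\lambda^8$, then Algorithm 2 with $g=\min\{N,\lfloor M/(C\lambda^8)\rfloor\}$ is an $M$-bit learner. For every $S\in[T]$ it satisfies $\mathrm{Reg}_S=O(\lambda^{12}\sqrt{dST})$.*

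**Theorem 2 (Lower bound).** *For all $2\le K\le N$ there is a class of $N$ policies with the following property. For all $M\ge1$ and $S\le T$, every $M$-bit learner has an input on which*
$$\mathrm{Reg}_S\ge c\,\min\{T,\sqrt{dST}\}\big/\ln^{3/2}N .$$

The upper bound is in expectation, and we have not optimized its logarithmic factors.

**Proof roadmap.** Section 5.1 shows that when a policy outperforms the reference, either active trials bank a comparable amount or many possible passive trials would do so. Section 5.2 uses this to bound the comparator's advantage during an epoch. Section 5.3 sums over epochs and layers.

Until Lemma 6 is proved, we fix an input to Improver($H$), including the reference actions, and a comparator $(\pi_t)$ with at most $S\le H$ segments. Its scaled advantage is the deterministic sequence
$$X_t=\frac1{4m}\sum_{\tau\le t}\big(r_\tau(\pi_\tau)-r_\tau(b_\tau)\big),\qquad |X_{t+1}-X_t|\le1 .$$

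### 5.1 A main lemma for one segment

Fix an epoch with $\nu=\nu_i<1$, write $G=G_i$, and condition on the history before it. For the analysis, let the epoch continue to the end of the input whatever the bank holds. This agrees with the real process until the epoch ends. Calls to Enter in Step 3 of round $t$ or Step 1 of round $t+1$ are said to occur at time $t$.

A level-$k$ phase starting at time $t$ is *accurate* if, for each of its experts $e$ and each time $u$ up to its end,
$$W_u\ge\frac1{4m}\sum_{\tau=t+1}^u\big(r_\tau(e)-r_\tau(b_\tau)\big)-\frac{s_k}2. \tag{1}$$
Let $\mathsf{Good}$ be the event that all phases are accurate and no trial is dropped. Appendix A proves the following.

**Lemma 3.** $\Pr(\mathsf{Good})\ge1-1/H$.

Let $\mathcal F$ be generated by the active births, the slot selections, and the random choices of active trials. It determines all active retirements. A *description* is a tuple (birth time, level, group, target). By Poisson thinning, the numbers of passive births with different descriptions are independent Poisson variables, and they are independent of $\mathcal F$. The *intensity* of a set of descriptions is the sum of their means. Put
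$$\beta=\frac{\nu}{96n\Lambda s_0^2}.$$

**Lemma 4 (Main Lemma).** *Suppose the comparator equals $\pi$ in rounds $\alpha+1,\dots,\omega$, and $y=X_\omega-X_\alpha\ge12s_0$. Suppose active trials bank at most $y/28$ at times in $[\alpha,\omega)$. Then there is an $\mathcal F$-measurable set of descriptions, with birth times in $[\alpha,\omega)$ and intensity at least $\beta y$, such that on $\mathsf{Good}$ any passive trial born with one of them banks at least $y/12$ before time $\omega$.*

*Proof.* Let $h$ be the largest level with $s_h\le y/6$. Since $12s_0\le y\le T$, we have $h\ge1$ and $s_h>y/12$. Write $Y_t=\max_{\alpha\le u\le t}X_u$.

For a time $t$ with $Y_t<X_\alpha+y/2$ and a level $k<h$, let $u_k(t)$ be the first time at which $Y$ reaches $Y_t+6s_k$. Because $6s_k\le y/2$, we have $t<u_k(t)\le\omega$. Call level $k$

- *hit at $t$* if an active trial retires at level $k$ at a time in $[t,u_k(t))$;
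- *slow at $t$* if $u_k(t)>t+4^k$.

Level $0$ is always slow.

**A walk through the segment.** Start at $t=\alpha$. While $Y_t<X_\alpha+y/2$, take the highest level $k<h$ that is hit or slow at $t$.

- If it is hit, move to $u_k(t)$. Then $Y$ rises by at most $7s_k$, and active trials bank at least $s_k$ during the step.
- Otherwise make a *slow step* to $t+4^k$. Then $Y$ rises by less than $6s_k$.

The steps are disjoint intervals in $[\alpha,\omega)$, and together they raise $Y$ by at least $y/2$. Steps of the first kind account for at most $7\cdot y/28=y/4$. Hence $\sum s_k\ge y/24$ over the slow steps.

For each slow step $[t,t+4^k)$, include the descriptions with birth time in that step, level $k+1$, the group of $\pi$, and target $h$. Their intensity is at least
$$4^k\cdot\frac{\nu}{s_{k+1}}\cdot\frac1{2n\Lambda}=\frac{\nu s_k}{4n\Lambda s_0^2}.$$
The total intensity is therefore at least $\beta y$.

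**These trials succeed.** Consider a trial with such a description, born in the slow step that starts at $t$. We show by induction that it enters each level $j=k+1,\dots,h$ at a time $t_j$ satisfying
$$Y_{t_j}<Y_t+3s_j .$$
This holds at birth, because $6s_k=3s_{k+1}$.

Suppose it holds for some $j<h$. During the phase at level $j$ the score is at most $s_j$. By (1), every time $u\le\omega$ up to the end of that phase has $X_u\le X_{t_j}+1.5s_j$, and so $Y_u<Y_t+4.5s_j$. Thus the phase ends before $u_j(t)$.

Level $j$ is not slow at $t$, so the phase does not run out of time. It is not hit at $t$, so the trial is not evicted. Applying (1) to the reference expert gives $W\ge-s_j/2$, so the trial is not removed for a low score. The phase must therefore end in promotion, and $4.5s_j<3s_{j+1}$ completes the induction.

Finally, $Y_{t_h}<Y_t+3s_h<X_\alpha+y$, so $t_h<\omega$. At that time the trial banks $s_h>y/12$. ∎

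### 5.2 The comparator's advantage in an epoch

**Lemma 5.** *Conditionally on the history before epoch $i$, the expected increase of $X$ during that epoch is at most $440G_i+O(\Lambda s_0\sqrt{nSH})$.*

*Proof.* If $\nu_i\ge1$, the increase is at most $H\le G_i$. Otherwise use the setup of Section 5.1. The definitions give $\beta G\ge1/12$ and $G/\beta=384n\Lambda^2s_0^2H$. Set
$$D=220G+12s_0S+\sqrt{192SG/\beta}=220G+O(\Lambda s_0\sqrt{nSH}).$$
Let $v_0$ be the start of the epoch, and let $v_l$ be the first time after $v_{l-1}$ at which $X$ has risen by at least $D$. Call $[v_{l-1},v_l)$ a *rung*. The rungs are deterministic, and the last one may be incomplete.

Condition on $\mathcal F$ and consider a complete rung. Declare it *won* if active trials bank at least $G$ in it.

Otherwise, cut it at the comparator's switches into at most $S$ pieces, and let $y_p$ be the increase of $X$ on piece $p$. Pieces with $y_p<12s_0$ contribute at most $12s_0S$ in total. Pieces where active trials bank more than $y_p/28$ contribute at most $28G$. Lemma 4 applies to the remaining pieces, whose total increase is
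$$D'\ge192G+\sqrt{192SG/\beta}.$$

For each remaining piece, let $I_p$ indicate a passive birth with a description from Lemma 4. These indicators are independent, and
$$\mathbb EI_p\ge1-e^{-\beta y_p}\ge\frac{\beta y_p}{1+\beta y_p}.$$
Declare the rung won if $Z=\sum_py_pI_p\ge12G$.

If some $y_p\ge12G$, this has probability at least $1-1/e$. If not, then $\operatorname{Var}Z\le12G\,\mathbb EZ$, and Cauchy–Schwarz gives
$$\mathbb EZ\ge\sum_p\frac{\beta y_p^2}{1+\beta y_p}\ge\frac{\beta D'^2}{S+\beta D'}\ge96G .$$
By Chebyshev's inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/2$.

Given $\mathcal F$, complete rungs are thus won independently, each with probability at least $1/2$. The index of the first rung that is won or incomplete has expectation at most $2$. On $\mathsf{Good}$, a won rung puts at least $G$ in the bank, so the real epoch is over by the end of that rung. Within each rung $X$ rises by at most $D+1$. Off $\mathsf{Good}$, it rises by at most $H$ overall. By Lemma 3, the expected increase is at most $2(D+1)+1$. ∎

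### 5.3 Combining epochs and layers

**Lemma 6.** *There is $\rho=O(\lambda^3\sqrt{nA})$, with $\rho\ge1$, such that the proposals $a_t$ of Improver($H$) satisfy*
$$\mathbb E\sum_t\big(r_t(a_t)-r_t(b_t)\big)\ \ge\ \kappa\sum_t\big(r_t(\pi_t)-r_t(b_t)\big)-\rho\sqrt{SH}.$$

*Proof.* When a trial is selected, its expected score increment and the expected gain over the reference both equal $\frac12(\mathbb E_{a\sim p}r_t(a)-r_t(b_t))$. When an empty slot is selected, both are zero. So the left side is the expected sum of all score increments.

Define the wealth of a level-$k$ trial as $s_k+W$. Wealth is nonnegative, is unchanged by promotion, and equals the amount banked at retirement. The sum of all score increments is therefore at least the total banked minus the total wealth at birth.

Let $P_i$ be the probability that epoch $i$ begins. Its births have expected total wealth at most $P_i\Lambda\nu_iH=P_iG_i/4$. If epoch $i\ge1$ begins, the preceding epoch banked at least $G_i/2$. Hence the left side is at least
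$$\frac14\sum_iP_iG_i-\frac{G_0}2 .$$

There are at most $\Lambda$ epochs, since $\nu_0\ge1/\sqrt T$. By Lemma 5, the final value of $X$ is at most
$$440\sum_iP_iG_i+O(\Lambda^2s_0\sqrt{nSH}).$$
Combine the two displays, using $G_0=4\Lambda s_0\sqrt{2nH}$ and $4\cdot440\cdot4m=1/\kappa$. ∎

*Proof of Theorem 1.* The memory bound was shown in Section 4. Fix a comparator on $[T]$ with at most $S$ segments, and let
$$R_j=\mathbb E\sum_{t=1}^T\big(r_t(\pi_t)-r_t(b_t^j)\big).$$
The owner of round $t$ is independent of that round's proposals. So the regret equals $\sum_jf_jR_j$.

Fix $j\ge1$. Condition on all owners and on the random choices of the layers below $j$. No layer is affected by those above it, so the sequence $b^{j-1}$ is now fixed. Lemma 6 then applies to each run of layer $j$ on the rounds it owns. The expected number of runs is at most $2$.

The choice of $J$ gives $1/T\le f_0\le3/T$, and hence $H_j\le2f_jT$. Taking expectations, and again using the independence of each owner from that round's proposals,
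$$f_j(R_{j-1}-R_j)\ge\kappa f_jR_{j-1}-3\rho\sqrt{Sf_jT}.$$
With $U_j=\sqrt{f_j}R_j$, this reads
$$U_j\le(1-\kappa)\sqrt{1+\kappa}\;U_{j-1}+3\rho\sqrt{ST}.$$
The coefficient of $U_{j-1}$ lies in $[0,1-\kappa/2]$, and $U_0\le\sqrt{3T}$. By induction, $U_j\le6\rho\sqrt{ST}/\kappa$ for all $j$. Therefore
$$\sum_jf_jR_j=\sum_j\sqrt{f_j}\,U_j\le\frac{6\rho}{\kappa}\sqrt{(J+1)ST}=O(\lambda^8\sqrt{nAST}).$$
Finally, $nA\le\min\{4N,2KN/g\}=O(\lambda^8d)$. ∎

## 6 The Lower Bound

Let $\mathcal X=[K]^N$, and let policy $j$ map $x$ to $x(j)$.

**Lemma 7.** *For every horizon $H$ and every $M$-bit learner, with any distribution of its initial state, there is an i.i.d. input for which*
$$\mathbb E\Big[\max_j\sum_{t\le H}r_t(x_t(j))-\sum_{t\le H}r_t(a_t)\Big]=\Omega\big(\min\{H,\sqrt{dH}\}/\ln^{3/2}N\big).$$

Theorem 2 follows by concatenation. Take $S$ independent parts of length $\lfloor T/S\rfloor$ and pad with zero rewards. Choose the distribution of each part by Lemma 7, given the distribution of the state at its start. Some realization has $\mathrm{Reg}_S$ at least the sum of the $S$ bounds.

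To prove the lemma, set
$$w=\lceil10\ln N\rceil,\qquad B=2Kw,\qquad \bar M=M\ln2+B\ln(2K),\qquad \mu=\frac{\bar M+1}N .$$

A fixed context containing every action gives a $K$-armed bandit. For this problem, i.i.d. rewards force regret $\frac1{20}\min\{H,\sqrt{KH}\}$ (Auer et al., 2002, Theorem 5.1 and its proof). That bound suffices if $H<B$. It also suffices if $\mu>1/48$, because then $N=O(M+K\ln^2N)$ and so $d=O(K\ln^2N)$.

Assume from now on that $H\ge B$ and $\mu\le1/48$. Split the rounds into $Q=\lfloor H/B\rfloor$ *blocks* of length $B$ and a remainder, and put
$$\epsilon=\min\Big\{\frac1{10w},\ \frac1{400w\sqrt{Q\mu}}\Big\}.$$

Contexts are independent and uniform. Under $P_0$, rewards are fair coins. Under $P_j$, the reward of action $a$ is Bernoulli with mean
$$\tfrac12+\tfrac\epsilon2\big(\mathbf 1\{x_t(j)=a\}-\tfrac1K\big).$$
A round *matches* $j$ if $a_t=x_t(j)$. Under $P_j$, every other round costs $\epsilon/2$ in expectation against policy $j$.

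### 6.1 Information retained from one block

Fix a block and condition on the state $\zeta$ at its start. Let $V$ consist of the block's actions, its observed rewards, and its final state. Let $\xi_j$ be the list of recommendations of policy $j$ in the block. Define
$$\iota_j=I_{P_0}(\xi_j;V)+1/N .$$
The $\xi_j$ are independent, and $V$ has entropy at most $\bar M$. Hence
$$\sum_j\iota_j\le\bar M+1=N\mu. \tag{2}$$
Let $C_j$ be the number of rounds in the block that match $j$. Call the block *heavy* for $j$ if $C_j\ge3w$. The *affinity* of two distributions $p,q$ is $\sum\sqrt{pq}$.

**Lemma 8.** *The distributions of $V$ under $P_0$ and $P_j$ have affinity at least $1-260\epsilon^2w^2\iota_j$. Moreover, $P_j(\text{heavy})\le3\iota_j$.*

*Proof.* **Heavy blocks require information.** Fix a value of $V$. The actions are then fixed, so $C_j$ is a function of $\xi_j$. For uniform $\xi_j$ it is binomial with mean $2w$. Let $F=\frac1{30}C_j\mathbf 1\{C_j\ge3w\}$. Then $e^F\le1+e^{0.4C_j-1.1w}$, so
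$$\mathbb E_{\rm unif}\,e^F\le1+e^{2w(e^{0.4}-1)-1.1w}\le1+e^{-w/10}\le1+1/N .$$
Apply the inequality $\mathbb E_pF\le\mathrm{KL}(p\,\|\,\mathrm{unif})+\ln\mathbb E_{\rm unif}e^F$ to the conditional distribution $p$ of $\xi_j$ given $V$. Averaging over $V$ gives
$$\mathbb E_0[C_j\mathbf 1\{\text{heavy}\}]\le30\iota_j. \tag{3}$$

**A truncated alternative.** Let $P'$ agree with $P_j$ up to and including the $3w$-th match, and use fair rewards afterwards. Write
$$\delta_t=\epsilon(\mathbf 1\{x_t(j)=a_t\}-1/K),\qquad \sigma_t=2r_t(a_t)-1,$$
and let $\gamma_t$ indicate that fewer than $3w$ matches precede round $t$ in the block. The likelihood ratio of $P'$ to $P_0$ on the observed trajectory is
$$\mathcal L=\prod_t(1+\sigma_t\delta_t\gamma_t).$$
Since $\sum_t|\delta_t|\gamma_t\le5\epsilon w\le1/2$, we have $|\mathcal L-1|\le10\epsilon w\le1$.

For fixed $V$, the ratio $\mathcal L$ is a function of $\xi_j$. It has mean $1$ under uniform $\xi_j$, because each $\delta_t$ is centered given the earlier entries of $\xi_j$. Pinsker's inequality now gives
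$$\chi^2\big(P'(V)\,\|\,P_0(V)\big)=\mathbb E_0\big(\mathbb E_0[\mathcal L\mid V]-1\big)^2\le(20\epsilon w)^2\,\frac{\iota_j}2 .$$

**Removing the truncation.** By the chain rule,
$$\mathrm{KL}(P'\|P_j)\le\mathbb E'\sum_t(1-\gamma_t)\delta_t^2\le\epsilon^2\,\mathbb E'\big[(C_j-3w+B/K^2)\mathbf 1\{\text{heavy}\}\big]\le60\epsilon^2\iota_j .$$
The last step uses $B/K^2\le w$, $\mathcal L\le2$ and (3).

The squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$ is at most both $\chi^2$ and KL. By data processing and the triangle inequality, its value between $P_0(V)$ and $P_j(V)$ is at most
$$2(200w^2+60)\epsilon^2\iota_j\le520\epsilon^2w^2\iota_j.$$
Affinity is one minus half the squared distance, which proves the first claim. For the second, (3) and $w\ge7$ give
$$P_j(\text{heavy})=P'(\text{heavy})\le2P_0(\text{heavy})\le20\iota_j/w\le3\iota_j .\qquad∎$$

### 6.2 Combining blocks

The states $\zeta_0,\dots,\zeta_Q$ at block boundaries form a Markov chain under each measure. Write $\iota_{b,j}$ for the value of $\iota_j$ in block $b$, which is a function of $\zeta_{b-1}$. By (2), some $j$ satisfies $\mathbb E_0\sum_b\iota_{b,j}\le Q\mu$. Fix this $j$ and let
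$$E=\Big\{\sum_b\iota_{b,j}\le8Q\mu\Big\}.$$
Markov's inequality gives $P_0(E)\ge7/8$.

Define a distribution $\widetilde P$ on state sequences as follows. In block $b$ it uses the transition of $P_j$ if $\sum_{b'\le b}\iota_{b',j}\le8Q\mu$, and the transition of $P_0$ otherwise. Then $\widetilde P(E)=P_j(E)$.

Call one minus the affinity of two transitions their *deficit*. By Lemma 8 and data processing, the deficits between $\widetilde P$ and $P_0$ sum, along every path, to at most
$$\theta=260\epsilon^2w^2\cdot8Q\mu\le0.013 .$$
It follows that $\widetilde P$ and $P_0$ have affinity at least $1-\theta$. Indeed, if the first transition has deficit $\delta$, induction on the number of blocks bounds the affinity below by $(1-\delta)(1-\theta+\delta)\ge1-\theta$. Their total variation distance is therefore at most $\sqrt{2\theta}<0.17$, and $P_j(E)\ge1/2$.

By Lemma 8 again, the expected number of blocks under $P_j$ that are not heavy is
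$$\mathbb E_j\sum_b\big(1-P_j(\text{block }b\text{ heavy}\mid\zeta_{b-1})\big)\ge P_j(E)\,(Q-24Q\mu)\ge Q/4 .$$
Each such block has at least $B-3w\ge B/4$ rounds that do not match $j$. The regret is thus at least $\epsilon QB/32\ge\epsilon H/64$.

It remains to bound $\epsilon$. Since $\mu\le1/48$, we have $M\le N$ and so $d\le\min\{N,2KN/M\}$. Consequently
$$Q\mu=O\Big(\frac HN\Big(\frac MK+\ln N\Big)\Big)=O\Big(\frac{H\ln N}d\Big).$$
Substituting this into the definition of $\epsilon$ proves Lemma 7, and with it Theorem 2. ∎

## Appendix A: Concentration Results

**Lemma 9.** *Conditionally on the history at its start, a phase is accurate with probability at least $1-5Ne^{-\lambda}$.*

*Proof.* Write $\eta=\eta_k$ and $\ell=4^k$. All sums run over a prefix of the phase. In a lead round of this trial, let $z=(1-r(a))/(p(a)+\eta)$, and let $\hat z$ be its rounded value. The exponential-weights inequality for nonnegative losses gives, for each expert $e$,
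$$\sum_{\rm lead}p(a)\hat z\le L(e)+\frac\lambda\eta+\frac\eta2\sum_{\rm lead}p(a)\hat z^2 .$$
We have $p(a)\hat z\ge1-r(a)-\eta z-\eta$ and $p(a)\hat z^2\le z$. Hence
$$\sum_{\rm lead}(1-r(a))\le L(e)+\frac\lambda\eta+\frac{3\eta}2\sum_{\rm lead}z+\eta\ell. \tag{4}$$

Rewards are binary, so the inequality $e^x\le1/(1-x)$ yields $e^{\eta z}\le1+\eta(1-r(a))/p(a)$. At most $A$ actions have $p(a)>0$. In a lead round, therefore,
$$\mathbb E\,e^{\eta z}\le1+\eta A,\qquad \mathbb E\exp\big(\eta z\mathbf 1\{e\text{ recommends }a\}\big)\le1+\eta(1-r(e)).$$
By Ville's inequality, each of the following holds for all prefixes, except with probability $e^{-\lambda}$:
$$\eta\sum_{\rm lead}z\le\eta A\ell+\lambda,\qquad L(e)\le\sum_{\rm lead}(1-r(e))+\frac\lambda\eta .$$
Substituting in (4) gives $\sum_{\rm lead}(r(e)-r(a))\le6\lambda2^k\sqrt A$.

Each round of the phase is a lead for this trial with probability $1/(4m)$, and a control with the same probability. By the maximal Azuma–Hoeffding inequality, except with probability $e^{-\lambda}$, all prefixes satisfy
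$$\sum_{\rm lead}r(e)-\sum_{\rm control}r(b)\ge\frac1{4m}\sum\big(r(e)-r(b)\big)-\sqrt{2\ell\lambda}.$$
The two errors total at most $8\lambda2^k\sqrt A\le s_k/2$, which proves (1). We used at most $2(N+1)+1\le5N$ events. ∎

*Proof of Lemma 3.* The expected number of births is at most $2\nu H/s_0\le H$. Each trial calls Enter at most $\Lambda$ times. By Lemma 9, some phase is inaccurate with probability at most $5N\Lambda He^{-\lambda}$.

To bound the probability of a drop, observe the process with the marks, targets and slot numbers of living trials hidden. Stop as soon as a call to Enter leaves $m$ trials alive. Until then no trial is dropped, and each living trial is selected with probability $1/(2m)$ whatever the hidden data are.

Consequently, when a trial enters level $k$, its target is conditionally uniform on $\{k,\dots,\Lambda-1\}$ and its mark is independent and uniform. That entry empties level $k$ with conditional probability at least $1/(2\Lambda)$.

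If $m$ trials are alive, some level holds at least $2\Lambda\lambda$ of them. That level has then seen $2\Lambda\lambda$ consecutive entries that did not empty it. The probability that such a run begins at a given entry is at most
$$\big(1-\tfrac1{2\Lambda}\big)^{2\Lambda\lambda}\le e^{-\lambda}.$$
Summing over entries, the probability of a drop is at most $\Lambda He^{-\lambda}$. Altogether, $\mathsf{Good}$ fails with probability at most $6N\Lambda He^{-\lambda}\le1/H$. ∎
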